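\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\title{Error Contraction in Federated Transfer Learning:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk models for underrepresented populations can be improved by borrowing data from other populations and institutions. Li, Cai and Duan proposed a federated algorithm for this purpose and showed that its error contracts to the rate of a pooled analysis. In this paper, we give a short, self-contained proof of their contraction bound. One deterministic Lasso inequality handles all three updates of the algorithm, and one event, obtained from union bounds, covers all initial values and all rounds. The proof also shows that the effect of the initialization decays doubly exponentially. We state explicitly what is required of the design and of the initial values, and give two examples in which the bound fails without these requirements.
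\end{abstract}

\section{Introduction}
\subsection{Motivation}
A risk model fitted mainly to one population can predict poorly in another, and the records that could repair it are often held by institutions that cannot exchange them. \citet{LCD} addressed both obstacles with an algorithm for sparse generalized linear models (GLMs) in which sites send only gradients and Hessians. Their main result, Theorem 3.1 of the arXiv version, states that with high probability the $t$-th iterate satisfies
\begin{equation}\label{goal}
\|\hat\beta_t-\beta\|_2^2\lesssim \frac{s\log p}{N}+\frac{h\log p}{N^{(0)}}+r_0^{4t}.
\end{equation}
Here the target parameter $\beta\in\R^p$ is $s$-sparse and differs from each source parameter in at most $h$ coordinates. The target and total sample sizes are $N^{(0)}$ and $N$, and $r_0$ is the initial error.

Three features separate \eqref{goal} from a textbook Lasso bound. The penalties are tuned to the noise and need not dominate the Taylor remainder. Each source estimate enters the target loss without being thresholded. Finally, a source sample may be far larger or far smaller than the target sample. Our goal is a proof that deals with these features by elementary means.

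\subsection{Related Work}
The algorithm and the bound \eqref{goal} are due to \citet{LCD}, and we know of no later proof. Transfer learning for sparse GLMs with pooled data is studied by \citet{TF} and by \citet{LZCL}, who establish minimax rates. For a single population, \citet{Wang} and \citet{JLY} analyze distributed surrogate losses built from a local Hessian.

Each source update in the algorithm is a proximal Newton step. \citet{LYG} prove local quadratic convergence of such steps in sparse problems, working from sparse eigenvalue bounds and restricted Lipschitz continuity of the Hessian. We compare each iterate directly with the true parameter and need no dimension-free Lipschitz bound on the empirical Hessian.

Our tools have known origins. Lemma \ref{lem-lasso} is a variant of the basic inequality of \citet{BRT}, with curvature in the form used by \citet{NRWY}. The passage from sparse to general vectors follows \citet{CRT} and \citet{LW}. The splitting of a sample vector into a regular part and a peaky part is taken from \citet{M10,M16}. Bounding the size of the Lasso support through its optimality conditions is standard \citep{BC}. We prove the versions that we use.

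\subsection{Contributions and main results}
The proof rests on one observation. In each update, the gradient of the objective at the true parameter, tested against a vector $u$, is at most $\xi\|u\|_2+(\lambda/2)\|u\|_1$, where $\lambda$ is the penalty. The Taylor remainder and the errors inherited from earlier updates simply add to $\xi$. A four-line argument then bounds the new error by a multiple of $\xi+\lambda\sqrt d$, where $d$ is the sparsity. Only $\ell_2$ errors pass between rounds. The proof needs no analysis of the pooled estimator, no restricted strong convexity theorem for GLMs, and no symmetrization, peeling or chaining.

The original theorem assumes an event $E_0$ for the initial values. Its definition and the original proof are in a supplement that is not part of the arXiv text and that we have not seen. The main text records that $E_0$ implies $r_0=o(1)$. Under the original sample size conditions, we derive \eqref{goal} from this property alone for every $t\ge3$, and for every $t\ge1$ when $\log p\lesssim\sqrt{N^{(0)}/\log N^{(0)}}$. For still larger $p$, rounds one and two require a mild rate for $r_0$. We cannot check that rate against $E_0$, but we prove that $r_0=o(1)$ is insufficient there. Our constants depend on the sub-Gaussian norm of the covariate vectors, and we prove that a bound on their coordinates cannot take its place.

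\section{Method}
\subsection{Problem set-up and notation}
There is a target population $k=0$ and a fixed number $K$ of source populations. Population $k$ has $N^{(k)}$ subjects, indexed by $\mathcal N^{(k)}$ and spread over any number of sites, and $N=\sum_{k=0}^KN^{(k)}$. Its design matrix is $X^{(k)}$. The pairs $(x_i,y_i)\in\R^p\times\R$ are independent but need not be identically distributed. They satisfy
\[
y_i=\dot\psi(x_i\T w^{(k)})+\zeta_i,\qquad \E(\zeta_i\mid x_i)=0,\qquad i\in\mathcal N^{(k)},
\]
where $w^{(0)}=\beta$. Put $\delta^{(k)}=\beta-w^{(k)}$. The parameter space $\Theta(s,h)$ is defined by $\|\beta\|_0\le s$ and $\max_k\|\delta^{(k)}\|_0\le h$, for integers $1\le h\le s\le p$ and $p\ge2$.

The operator $\cH_m$ keeps the $\lfloor m\rfloor$ entries of largest magnitude and sets the others to zero. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that depends only on $K$ and on the constants in the conditions and tuning parameters of Section \ref{sec-theory}.

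\subsection{The federated algorithm}
The average loss of population $k$ and its quadratic surrogate at a point $a$ are
\begin{align*}
L^{(k)}(b)&=\frac1{N^{(k)}}\sum_{i\in\mathcal N^{(k)}}\{\psi(x_i\T b)-y_ix_i\T b\},\\
R^{(k)}(b;a)&=\langle\nabla L^{(k)}(a),b-a\rangle+\tfrac12(b-a)\T\nabla^2L^{(k)}(a)(b-a).
\end{align*}
The surrogate is assembled by summing site-level derivatives, so the division into sites plays no further role. Starting from $\hat w_0^{(0)}=\hat\beta_0$ and $\hat w_0^{(1)},\dots,\hat w_0^{(K)}$, round $t$ of Algorithm 1 of \citet{LCD} sets $a_k=\cH_{c_n}(\hat w^{(k)}_{t-1})$ for $0\le k\le K$ and computes
\begin{align}
\hat w_t^{(k)}&\in\argmin_b\big\{R^{(k)}(b;a_k)+\lambda^{(k)}\|b\|_1\big\},\qquad 1\le k\le K,\label{up1}\\
\hat\delta_t^{(k)}&\in\argmin_b\big\{R^{(0)}(\hat w_t^{(k)}+b;a_0)+\lambda_\delta\|b\|_1\big\},\qquad 1\le k\le K,\label{up2}\\
\hat w_t^{(0)}=\hat\beta_t&\in\argmin_b\Big\{\sum_{k=0}^K\frac{N^{(k)}}NR^{(k)}(b-\check\delta_t^{(k)};a_k)+\lambda_\beta\|b\|_1\Big\}.\label{up3}
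\end{align}
Here $\check\delta_t^{(0)}=0$ and $\check\delta_t^{(k)}=\cH_{\sqrt{N^{(0)}/\log p}}(\hat\delta_t^{(k)})$ for $k\ge1$.

\begin{remark}
Display \eqref{up3} corrects two misprints in the arXiv version. The offset has a minus sign, as in the pooled estimator (3) of that paper. The $k$-th loss is expanded at $a_k$, the point at which its derivatives are transmitted.
\end{remark}

\section{Theoretical guarantees}\label{sec-theory}
Let $H^{(k)}=\E\nabla^2L^{(k)}(w^{(k)})$. We use the two conditions of \citet{LCD} in the following quantitative form.

\begin{condition}[Design]\label{cond1}
For all $i$ and all unit vectors $u$, $\|x_i\|_\infty\le L$ and $\E\exp\{(x_i\T u)^2/\sigma^2\}\le2$. For $0\le k\le K$, the smallest eigenvalue of $H^{(k)}$ is at least $\kappa>0$.
\end{condition}

\begin{condition}[Noise and link]\label{cond2}
Each $\zeta_i$ has sub-Gaussian norm at most $L$. Moreover, $0<\ddot\psi\le L$ and $\log\ddot\psi$ is $L$-Lipschitz.
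\end{condition}

The original statement names neither $\kappa$ nor $\sigma$. It assumes positive definite Hessians and bounded designs, and it treats the latter as a special case of sub-Gaussian designs. Every bounded design has a finite $\sigma$; we return to its role in Section \ref{sec-role}.

The tuning parameters are the original ones,
\[
\lambda^{(k)}=c_0\sqrt{\frac{\log p}{N^{(k)}}},\quad
\lambda_\delta=c_0\sqrt{\frac{\log p}{N^{(0)}}},\quad
\lambda_\beta=c_0\sqrt{\frac{\log p}{N}}+\frac{h\log p}{N^{(0)}},\quad c_n=2c_1s,
\]
where $c_1\ge1$ and $c_0$ is a sufficiently large constant.

\subsection{Convergence rate of the algorithm}
Define the initial error and the statistical error by
\[
r_0=\max_{1\le k\le K}\|\hat w_0^{(k)}-w^{(k)}\|_2+\|\hat\beta_0-\beta\|_2,\qquad
\nu=\sqrt{\frac{s\log p}N}+\sqrt{\frac{h\log p}{N^{(0)}}}.
\]
For $0<r\le1$ let
\[
\phi_k(r)=r^2\Big\{1+\frac{s\log p}{N^{(k)}}\sqrt{\log(e/r)}\Big\},\qquad \phi_k(0)=0.
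\]

\begin{theorem}[Error contraction]\label{thm}
Assume Conditions \ref{cond1} and \ref{cond2}, and let the parameters lie in $\Theta(s,h)$. There are constants $c,C>0$ with the following property. If
\begin{equation}\label{size}
\max_{1\le k\le K}\frac{s\log p}{N^{(k)}}+\frac{hs\log p}{N^{(0)}}\le c,
\end{equation}
then with probability at least $1-1/p$, for all initial values with $r_0\le c$ and all $t\ge1$,
\begin{equation}\label{main}
\|\hat\beta_t-\beta\|_2\le\max\{C\nu,r_t\},\qquad\text{where } r_t=C\phi_0(r_{t-1})\le r_0^{1.9^t}.
\end{equation}
In particular, \eqref{goal} holds for all $t\ge3$, with a constant independent of $t$. It also holds for $t=1,2$ provided that
\begin{equation}\label{init}
\frac{s\log p}{N^{(0)}}\sqrt{\log s}=O(1)\qquad\text{or}\qquad
s\sqrt{\frac{\log p}{N^{(0)}}}\;r_0^2\sqrt{\log(e/r_0)}=O(1).
\end{equation}
\end{theorem}

The initial values may depend on the data in any way. By \eqref{main}, $O(\log\log N^{(0)})$ rounds reach the pooled rate $\nu$ from a neighborhood of constant radius.

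\begin{remark}\label{rem-init}
The original theorem assumes that the left side of \eqref{size} is $o(1)$ and, in addition, that $s\lesssim\sqrt{N^{(0)}}$. Under these assumptions, each one of
\[
\log p\lesssim\sqrt{N^{(0)}/\log N^{(0)}},\qquad r_0\lesssim(\log p)^{-1/3},\qquad r_0\lesssim s^{-1/2}
\]
implies \eqref{init}. The first gives the first alternative by substitution. The others give the second, because $r^2\sqrt{\log(e/r)}\lesssim r^{3/2}\le r$. The single-site initialization in Corollary 3.1 of \citet{LCD}, for example, has $sr_0^2=o_P(1)$.
\end{remark}

\subsection{The role of the conditions}\label{sec-role}
The next result explains why $\sigma$ and \eqref{init} appear. It is not used in the proof of the theorem.

\begin{proposition}[Two counterexamples]\label{prop}
In each of the following cases there is a sequence of logistic models and initial values for which $\|\hat\beta_1-\beta\|_2/(\nu+r_0^2)\to\infty$ in probability:
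\begin{enumerate}
\item[(a)] $sr_0^2\to0$, but $\sigma$ is unbounded;
\item[(b)] $\sigma$ is bounded and $r_0\to0$ in probability, but \eqref{init} fails.
\end{enumerate}
In both cases the covariates are centered and lie in $\{\pm1\}^p$, all covariance and Hessian eigenvalues lie in $[1/8,2]$, $s=o(\sqrt{N^{(0)}})$, and the left side of \eqref{size} tends to zero.
\end{proposition}

\section{Discussion}
Error contraction for this algorithm follows from three applications of one Lasso inequality and a scalar recursion. Unbalanced samples cause little difficulty, because the weight $N^{(k)}/N$ converts the tolerance $\log p/N^{(k)}$ of each population into the pooled tolerance $\log p/N$. The lower bound on the source sample sizes in Lemma 3.1 of \citet{LCD}, $(N^{(k)})^2\ge N^{(0)}\log p$, is never needed. We have not treated their second algorithm, which uses local Hessians and penalties that change from round to round.

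\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm}}
Write $\ell=\log p$ and
\[
\gamma_k=\sqrt{\ell/N^{(k)}},\qquad \gamma=\sqrt{\ell/N},\qquad \pi_k=N^{(k)}/N=\gamma^2/\gamma_k^2,\qquad \eps_k=\sqrt s\,\gamma_k.
\]
For $u\in\R^p$ let $\|u\|_{(k)}=\|u\|_2+\gamma_k\|u\|_1$. For $z\in\R^n$ let $|z|_q=(n^{-1}\sum_i|z_i|^q)^{1/q}$. The expansion points will lie in
\[
\cB_k=\{a\in\R^p:\|a\|_0\le c_n,\ \|a-w^{(k)}\|_2\le\eta\}.
\]
We first choose $c_0$ large, then $\eta\in(0,1)$ small, and finally $c\le\eta^2$ small. Implied constants never depend on $\eta$ or $c$. By \eqref{size}, $\eps_k\le\sqrt c\le\eta$ for $0\le k\le K$, and $\nu\le2\sqrt c$. The function $\phi_k$ is increasing, $r^2\le\phi_k(r)\le r^2+\eps_k$, and $\phi_k(2r)\le4\phi_k(r)$.

We use three textbook facts \citep[Theorems 2.6.2 and 2.8.1, Corollary 4.2.13]{V}. An average of $n$ independent centered variables with bounded sub-Gaussian norms exceeds $x$ in absolute value with probability at most $2e^{-c'nx^2}$ (Hoeffding). With bounded sub-exponential norms, the bound is $2e^{-c'n\min(x,x^2)}$ (Bernstein). The unit ball and the unit sphere of $\R^m$ have $\tau$-nets of size at most $(1+2/\tau)^m$. In addition, Markov's inequality and Condition \ref{cond1} give, for a fixed vector $v$ and a fixed set $J$ of subjects,
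\begin{equation}\label{chernoff}
\PP\Big(\sum_{i\in J}(x_i\T v)^2>x\sigma^2\|v\|_2^2\Big)\le2^{|J|}e^{-x}.
\end{equation}
Put $\alpha=K+3$, so that $4(K+1)p^{-\alpha}\le1/p$.

\subsection{A deterministic inequality}
\begin{lemma}\label{lem-lasso}
Let $Q$ be a convex quadratic function with Hessian $A$, let $\|\theta\|_0\le d$, and let $\mu,\lambda>0$ and $\xi\ge0$. Suppose that for all $u$,
\[
u\T Au\ge\mu\|u\|_2^2-\lambda^2\|u\|_1^2,\qquad
|\langle\nabla Q(\theta),u\rangle|\le\xi\|u\|_2+\tfrac\lambda2\|u\|_1,
\]
and that $B=\xi+2\lambda\sqrt d$ satisfies $8B^2\le\mu$. Then $Q+\lambda\|\cdot\|_1$ attains its minimum, and every minimizer $\theta+u$ satisfies $\|u\|_2\le4B/\mu$ and $\lambda\|u\|_1\le2B\|u\|_2$.
\end{lemma}
\begin{proof}
Suppose the objective is no larger at $\theta+u$ than at $\theta$. Since $\|\theta+u\|_1-\|\theta\|_1\ge\|u\|_1-2\sqrt d\|u\|_2$, we have
\[
u\T Au+\lambda\|u\|_1\le2B\|u\|_2 .
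\]
Thus $\lambda\|u\|_1\le2B\|u\|_2$, so $u\T Au\ge(\mu-4B^2)\|u\|_2^2\ge\mu\|u\|_2^2/2$. The display now gives $\|u\|_2\le4B/\mu$. The sublevel set is therefore compact, and a minimizer exists.
\end{proof}

\subsection{Bounds for one population}
In this subsection $k$ is fixed, and we write $n$, $X$, $w$ for $N^{(k)}$, $X^{(k)}$, $w^{(k)}$. No constant here depends on $c_0$.

\begin{lemma}\label{lem-design}
There is an event $\Omega_k$, determined by the data of population $k$ and of probability at least $1-3p^{-\alpha}$, on which the following hold for all $u\in\R^p$.
\begin{enumerate}
\item[(a)] $\|X\T\zeta/n\|_\infty\lesssim\gamma_k$.
\item[(b)] $u\T\nabla^2L^{(k)}(w)u\ge\frac\kappa2\|u\|_2^2-C\gamma_k^2\|u\|_1^2$.
\item[(c)] $Xu=f+g$, where $f$ and $g$ have disjoint supports, $|f|_q\lesssim\sqrt q\,\|u\|_2$ for all $q\ge2$, and $|g|_2\lesssim\gamma_k\|u\|_1$. In particular, $|Xu|_2\lesssim\|u\|_{(k)}$.
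\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Hoeffding's inequality with a union bound over coordinates.

For each support of size $\min(m,p)$, take a $1/2$-net of the corresponding unit sphere. The union $\cV_m$ has at most $(5p)^m\le e^{4m\ell}$ elements. Every $u$ can be written as
\begin{equation}\label{atoms}
u=\sum_jt_jv_j,\qquad v_j\in\cV_m,\qquad\sum_j|t_j|\le2\big(\|u\|_2+\|u\|_1/\sqrt m\big).
\end{equation}
Indeed, cut $u$ into blocks of $m$ coordinates in decreasing order of magnitude. The $\ell_2$ norm of each block after the first is at most $m^{-1/2}$ times the $\ell_1$ norm of the preceding block. Expanding each block by successive approximation from its net costs a factor $\sum_{j\ge0}2^{-j}=2$.

For (b), let $\Delta=\nabla^2L^{(k)}(w)-H^{(k)}$. Bernstein's inequality gives $\PP(|v\T\Delta v'|>\kappa/16)\le2e^{-c'n}$ for fixed unit vectors $v,v'$. Take $m=\lfloor c'n/(16\ell)\rfloor\asymp\gamma_k^{-2}$. Except with probability $2e^{-c'n/2}\le p^{-\alpha}$, all $v,v'\in\cV_m$ satisfy $|v\T\Delta v'|\le\kappa/16$. Then \eqref{atoms} gives $|u\T\Delta u|\le\frac\kappa2(\|u\|_2^2+\|u\|_1^2/m)$, which proves (b).

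For (c), put $D_0=0$, $D_j=j\log(en/j)$ and $m_j=\lceil D_j/\ell\rceil$ for $1\le j\le n$. Apply \eqref{chernoff} with $x=(\alpha+7)m_j\ell$ to all $v\in\cV_{m_j}$ and all $\binom nj\le e^{D_j}$ sets $J$ of size $j$. The total failure probability is at most $\sum_je^{-(\alpha+1)m_j\ell}\le p^{-\alpha}\sum_je^{-j}\le p^{-\alpha}$. Outside this event, \eqref{atoms} shows that the decreasing rearrangement $z^*$ of $(|x_i\T u|)_i$ satisfies
\[
j(z_j^*)^2\le\sum_{i\le j}(z_i^*)^2\lesssim D_j\|u\|_2^2+\ell\|u\|_1^2,\qquad1\le j\le n .
\]
Let $j_0\in\{0,\dots,n\}$ be the largest index with $D_{j_0}\|u\|_2^2\le\ell\|u\|_1^2$, and set $g=\cH_{j_0}(Xu)$ and $f=Xu-g$. Then $n|g|_2^2\lesssim\ell\|u\|_1^2$, and $z_j^*\lesssim\|u\|_2\sqrt{\log(en/j)}$ for $j>j_0$. The bound on $|f|_q$ follows from $\int_0^1\log^{q/2}(e/x)\,dx\le e\,\Gamma(q/2+1)$.
\end{proof}

\begin{lemma}\label{lem-sur}
There is a constant $C_0\ge1$ such that the following holds on $\Omega_k$. Let $a\in\cB_k$, $r=\|a-w\|_2$ and $A=\nabla^2L^{(k)}(a)$. For all $u,v$,
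\begin{align}
u\T Au&\ge\tfrac\kappa4\|u\|_2^2-C_0\gamma_k^2\|u\|_1^2,\label{curv}\\
|v\T Au|&\le C_0|Xv|_2\|u\|_{(k)}\lesssim\|v\|_{(k)}\|u\|_{(k)},\label{cross}\\
|\langle\nabla R^{(k)}(w;a),u\rangle|&\le C_0\phi_k(r)\|u\|_2+C_0\gamma_k\|u\|_1.\label{score}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{cross} follows from Cauchy--Schwarz, $\ddot\psi\le L$ and Lemma \ref{lem-design}(c). Split $z=X(a-w)=f+g$ and $Xu=f'+g'$ as in that lemma. Since $\|a-w\|_0\lesssim s$, we have $|f|_4\lesssim r$ and $|g|_2\lesssim\eps_kr$. By Condition \ref{cond2}, $\ddot\psi$ is bounded and Lipschitz. Hence
\begin{align*}
|u\T\{A-\nabla^2L^{(k)}(w)\}u|&\lesssim\frac1n\sum_i\min(|z_i|,1)(f_i'+g_i')^2\\
&\lesssim|z|_2|f'|_4^2+|g'|_2^2\lesssim r\|u\|_2^2+\gamma_k^2\|u\|_1^2 .
\end{align*}
As $r\le\eta$, Lemma \ref{lem-design}(b) gives \eqref{curv}.

Next, $\nabla R^{(k)}(w;a)=-X\T(\zeta+\rho)/n$, where
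\[
\rho_i=\dot\psi(x_i\T w)-\dot\psi(x_i\T a)+\ddot\psi(x_i\T a)z_i,\qquad
|\rho_i|\lesssim\min(z_i^2,|z_i|)\le f_i^2+\min(g_i^2,|g_i|).
\]
Lemma \ref{lem-design}(a) handles $\zeta$, and we may assume $r>0$. For $q\ge2$ we have $\min(g_i^2,|g_i|)^{q/(q-1)}\le g_i^2$. H\"older's inequality therefore gives
\[
\frac1n\sum_i|\rho_i||x_i\T u|\lesssim|f|_4^2|Xu|_2+|g|_2|g'|_2+|g|_2^{2-2/q}|f'|_q .
\]
The first two terms are $\lesssim r^2\|u\|_2+\gamma_k\|u\|_1$. With $q=2\log\{e/(\eps_kr)\}$, the third is $\lesssim\eps_k^2r^2\sqrt q\,\|u\|_2\lesssim\phi_k(r)\|u\|_2$. This proves \eqref{score}.
\end{proof}

\subsection{The source estimate on the target design}
Fix $c_0\ge4(K+1)C_0$. From now on Lemma \ref{lem-lasso} is applied with $\mu=\kappa/4$. In each application $B\lesssim\eta$, so the requirement $8B^2\le\mu$ holds.

A source estimate can have many more than $N^{(0)}$ nonzero entries. However, given the source data it is a Lipschitz function of a sparse vector, and this controls it on the target design.

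\begin{lemma}\label{lem-source}
Let $k\ge1$. On $\Omega_k$, outside an event of probability at most $p^{-\alpha}$, the following holds for all $a\in\cB_k$. Problem \eqref{up1} with $a_k=a$ has a unique solution $W(a)$, and $v=W(a)-w^{(k)}$ satisfies
\[
\|v\|_2\lesssim\eps_k+\|a-w^{(k)}\|_2^2,\qquad|X^{(0)}v|_2\lesssim\|v\|_2+\gamma_0 .
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda^{(k)}$, $R=R^{(k)}$ and $A=\nabla^2L^{(k)}(a)$, and let $W$ be any solution. By \eqref{curv} and \eqref{score}, Lemma \ref{lem-lasso} applies with $d=2s$. It gives the first bound and $\|v\|_{(k)}\lesssim\eta$. Let $S=\|W\|_0$. The optimality conditions, \eqref{cross} and \eqref{score} yield
\[
\lambda S=-\langle\nabla R(w^{(k)};a)+Av,\operatorname{sign}(W)\rangle\le\lambda S/4+C\eta(\sqrt S+\gamma_kS),
\]
so $\lambda\sqrt S\lesssim\eta$. If $W'$ is a solution for $a'\in\cB_k$, then $u=W-W'$ consequently satisfies $\lambda\|u\|_1\lesssim\eta\|u\|_2$. By \eqref{curv} and monotonicity of the subdifferential of $\|\cdot\|_1$,
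\[
\tfrac\kappa8\|u\|_2^2\le u\T Au\le\langle\nabla R(W';a')-\nabla R(W';a),u\rangle\lesssim p^{3/2}\|a-a'\|_2\|u\|_2 .
\]
For the last step, note that $\nabla R(b;a)$ is the average of $x_i\{\dot\psi(x_i\T a)+\ddot\psi(x_i\T a)x_i\T(b-a)-y_i\}$. Here $\ddot\psi$ is bounded and Lipschitz, $\|x_i\|_2\lesssim\sqrt p$, and $\|W'-a\|_2\lesssim1$. Thus $W(a)$ is unique and is $Cp^{3/2}$-Lipschitz in $a$.

Take a deterministic $\gamma_0p^{-2}$-net of $\cB_k$ with at most $(3p^3/\gamma_0)^{c_n}$ points. The logarithm of its size is $\lesssim s\log(pN^{(0)})\le2s\ell+s\log(N^{(0)}/s)\lesssim N^{(0)}$. Condition on the data of population $k$ and apply \eqref{chernoff} to the target sample, with $x$ a large multiple of $N^{(0)}$. Except with probability $e^{-N^{(0)}}\le p^{-\alpha}$, we get $|X^{(0)}v|_2\lesssim\|v\|_2$ at every net point. Moving $a$ to its nearest net point changes $v$ by $O(\gamma_0/\sqrt p)$ in $\ell_2$, and hence changes both sides by $O(\gamma_0)$.
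\end{proof}

\subsection{Error contraction}
The conclusions of Lemmas \ref{lem-design}--\ref{lem-source} hold for all populations with probability at least $1-4(K+1)p^{-\alpha}\ge1-1/p$. The rest of the proof is deterministic. Since $\cH_m(b)$ is a nearest vector to $b$ with at most $m$ nonzero entries,
\begin{equation}\label{thr}
\|\cH_m(b)-\theta\|_2\le2\|b-\theta\|_2\qquad\text{whenever }\|\theta\|_0\le m .
\end{equation}
Let $e_{k,t}=\|\hat w_t^{(k)}-w^{(k)}\|_2$. Consider round $t$, abbreviate $e_k=e_{k,t-1}$, and suppose that $e_k\le\eta/2$ for all $k$. By \eqref{thr}, $\|a_k-w^{(k)}\|_2\le2e_k$, so $a_k\in\cB_k$. Put $A_k=\nabla^2L^{(k)}(a_k)$ and $G_k=\nabla R^{(k)}(w^{(k)};a_k)$.

\medskip\noindent\underline{Step 1: the sources.} For $k\ge1$ and $v_k=\hat w_t^{(k)}-w^{(k)}$, Lemma \ref{lem-source} gives
\begin{equation}\label{step1}
e_{k,t}\lesssim\eps_k+e_k^2,\qquad|X^{(0)}v_k|_2\lesssim\eps_k+e_k^2+\gamma_0 .
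\end{equation}
In particular, $|X^{(0)}v_k|_2\le1$.

\medskip\noindent\underline{Step 2: the contrasts.} The quadratic in \eqref{up2} has Hessian $A_0$, and its gradient at $\delta^{(k)}$ is $G_0+A_0v_k$. By \eqref{cross} and \eqref{score},
\[
|\langle G_0+A_0v_k,u\rangle|\le C_0\{4\phi_0(e_0)+|X^{(0)}v_k|_2\}\|u\|_2+2C_0\gamma_0\|u\|_1 .
\]
Together with \eqref{curv}, this lets us apply Lemma \ref{lem-lasso} with $d=h$. By \eqref{size}, $h\le1/\gamma_0$, so \eqref{thr} also applies. Hence $d_k=\check\delta_t^{(k)}-\delta^{(k)}$ satisfies
\begin{equation}\label{step2}
\|d_k\|_2\lesssim\sqrt h\,\gamma_0+\phi_0(e_0)+\eps_k+e_k^2\lesssim\eta,\qquad\|d_k\|_0\le2/\gamma_0 .
\end{equation}

\medskip\noindent\underline{Step 3: the joint update.} The quadratic in \eqref{up3} has Hessian $\sum_k\pi_kA_k$. Since $\pi_k\gamma_k^2=\gamma^2$, averaging \eqref{curv} gives the curvature hypothesis of Lemma \ref{lem-lasso} with $\lambda=\lambda_\beta$. The gradient at $\beta$ is $\sum_{k\ge0}\pi_kG_k-\sum_{k\ge1}\pi_kA_kd_k$. By \eqref{cross} and the sparsity of $d_k$,
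\begin{equation}\label{offset}
\pi_k|d_k\T A_ku|\lesssim\pi_k\Big(1+\frac{\gamma_k}{\sqrt{\gamma_0}}\Big)\|d_k\|_2\|u\|_{(k)}\lesssim\|d_k\|_2\big(\pi_k\|u\|_2+\gamma\|u\|_1\big).
\end{equation}
If $\gamma_k^2\le\gamma_0$, the last step follows from $\pi_k\gamma_k\le\gamma$. Otherwise it follows from $\|u\|_{(k)}\le2\|u\|_1$ and $\pi_k\gamma_k/\sqrt{\gamma_0}\le\gamma^2/\gamma_0\le\gamma$.

Add \eqref{offset} and the bounds \eqref{score} weighted by $\pi_k$. The coefficient of $\|u\|_1$ is at most $\{(K+1)C_0+C\eta\}\gamma\le\lambda_\beta/2$. By \eqref{step2}, the coefficient of $\|u\|_2$ is
\[
\xi\lesssim\sqrt h\,\gamma_0+\phi_0(e_0)+\sum_{k\ge1}\pi_k(\eps_k+e_k^2).
\]
Now $\pi_k\eps_k\le\sqrt s\,\gamma\le\nu$, and $\sqrt s\,\lambda_\beta\lesssim\nu$ because $hs\gamma_0^2\le1$. Lemma \ref{lem-lasso} with $d=s$ gives
\begin{equation}\label{step3}
e_{0,t}\lesssim\nu+\phi_0(e_0)+\max_{k\ge1}\pi_ke_k^2 .
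\end{equation}

\medskip\noindent\underline{Step 4: iteration.} Choose $C\ge1$ so that \eqref{step1} and \eqref{step3} read
\[
e_{k,t}\le C\max\{\eps_k,e_{k,t-1}^2\},\qquad
e_{0,t}\le C\max\Big\{\nu,\ \phi_0(e_{0,t-1}),\ \max_{k\ge1}\pi_ke_{k,t-1}^2\Big\},
\]
and use this $C$ to define $r_t$. For small $c$, we have $C\phi_0(r)\le r^{1.9}$ on $[0,c]$, so $r_t\le r_0^{1.9^t}\le r_0$. Also $(C\eps_k)^2\le\eps_k$, $\phi_0(C\nu)\le\nu$, and each of $C\eps_k$, $C\nu$, $r_0$ is at most $\eta/2$. We claim that
\[
e_{k,t}\le\max\{C\eps_k,r_t\}\quad(k\ge1),\qquad e_{0,t}\le\max\{C\nu,r_t\}.
\]
This holds at $t=0$. If it holds at $t-1$, then Steps 1--3 apply, and
\[
e_{k,t-1}^2\le\max\{\eps_k,\phi_0(r_{t-1})\},\qquad\phi_0(e_{0,t-1})\le\max\{\nu,\phi_0(r_{t-1})\}.
\]
Since $\pi_k\eps_k\le\nu$, the claim holds at $t$. This proves \eqref{main}. For $t\ge3$ we have $1.9^t\ge2t$, and \eqref{goal} follows.

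Finally, \eqref{init} implies $\phi_0(r)\lesssim r^2+\gamma_0$ for $r\le r_0$. Under the second alternative, this holds because $r^2\sqrt{\log(e/r)}$ is increasing. Under the first, it is immediate for $r\ge1/s$, while for $r<1/s$ we have $s\gamma_0^2r^2\sqrt{\log(e/r)}\le s\gamma_0^2r\le\gamma_0$. Hence $r_1\lesssim r_0^2+\gamma_0$ and $r_2\lesssim r_0^4+\gamma_0$. As $\gamma_0\le\nu$, this gives \eqref{goal} for $t=1,2$. \qed

\section{Proof of Proposition \ref{prop}}
Take the logistic model with $K=h=1$ and $\beta=w^{(1)}=0$. The Taylor remainder is $\rho(z)=\dot\psi(0)-\dot\psi(z)+z\ddot\psi(z)$. Since $\rho'(z)=z\psi'''(z)$, it is odd, strictly decreasing and Lipschitz. Also $|\rho(z)|\lesssim z^2$, and $\rho(z)\sim-z^3/24$ as $z\to0$.

\medskip\noindent(a) In both populations, let $x$ equal $\mathbf 1$ or $-\mathbf 1$ with probability $1/(2p)$ each, and otherwise be uniform on $\{\pm1\}^p$. Its covariance has eigenvalues in $[1/2,2]$. Let $s=p$, $\tau=p^{-1/4}$ and $\hat\beta_0=\hat w_0^{(1)}=a=\tau\mathbf 1/p$. Then $sr_0^2=4\tau^2\to0$.

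Fix $p$ and let $N^{(0)}=N^{(1)}\to\infty$. The penalties vanish, the thresholds become inactive, and both surrogates converge to the same strictly convex quadratic, whose Hessian $A$ has norm at most $1/2$. Thus $\hat\beta_1$ converges to its minimizer $W=A^{-1}\E\{x\rho(x\T a)\}$. Because $z\rho(z)\le0$ for all $z$, keeping only the contribution of $x=\pm\mathbf 1$ gives
\[
\|W\|_2\ge\frac{2\,|\E\{(x\T a)\rho(x\T a)\}|}{\|a\|_2}\ge\frac{2|\rho(\tau)|}{\sqrt p}\asymp p^{1/4}r_0^2 .
\]
Let $p\to\infty$, with the sample sizes growing fast enough.

\medskip\noindent(b) Let all covariates be independent uniform signs, so that $\sigma$ is bounded. For $d\to\infty$ put
\[
\omega=2^{-d},\qquad s=\lceil d^{7/4}4^d\rceil,\qquad n=N^{(0)}=s^3,\qquad p=\lceil\exp(n\omega^2/d^2)\rceil .
\]
Then $\gamma_0\sim\omega/d$, $\eps_0^2\sim d^{-1/4}$ and $s=p^{o(1)}$. All assertions below hold with probability tending to one.

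Let $J$ be the set of target subjects whose first $d$ covariates equal $1$, so $|J|\sim\omega n$. Call a column $j>d$ good if $\sum_{i\in J}x_{ij}\ge\sqrt{|J|\ell}$. A sum of $m$ independent signs exceeds $x\sqrt m$ with probability $\exp\{-(1+o(1))x^2/2\}$ when $1\ll x\ll\sqrt m$ \citep[Theorem 3.7.1]{DZ}. Given $J$, the columns are therefore good independently with probability $p^{-1/2+o(1)}$, and at least $s$ of them are good. Let $I$ index the first $s$.

Condition on the first $d$ columns and on which columns are good. The columns in $I$ remain independent. Their entries have a common mean $\mu\ge\sqrt{\ell/|J|}$ on $J$, and mean zero elsewhere. Set $\hat w_0^{(1)}=0$ and $\hat\beta_0=\mathbf 1_I/(s\mu)$. Then
\[
r_0^2=\frac1{s\mu^2}\lesssim\omega d^{1/4},\qquad\phi_0(r_0)\lesssim\omega\sqrt d,
\]
and $z_i=x_i\T\hat\beta_0$ has mean $1\{i\in J\}$ and variance at most $r_0^2$. For $u=\mathbf 1_{\{1,\dots,d\}}/\sqrt d$, summing separately over $J$ and its complement gives
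\[
\frac1n\sum_i\rho(z_i)x_i\T u=\frac{|J|\sqrt d}{n}\{\rho(1)+O_P(r_0)\}+O_P(r_0^2)=\{\rho(1)+o_P(1)\}\,\omega\sqrt d .
\]

By \eqref{score} with $r=0$, we have $\hat w_1^{(1)}=0$. Write $\hat\delta=\hat\delta_1^{(1)}$ and $\check\delta=\check\delta_1^{(1)}$, and test the optimality conditions of \eqref{up2} against $u$. The noise and the penalty contribute $O(\gamma_0\sqrt d)=o(\omega\sqrt d)$, so \eqref{cross} gives
\[
\omega\sqrt d\lesssim|\hat\delta\T A_0u|\lesssim\|\hat\delta\|_{(0)} .
\]
Lemma \ref{lem-lasso} applies with $B\lesssim\omega\sqrt d$ and gives $\|\hat\delta\|_1\lesssim d^{3/2}\|\hat\delta\|_2$. Hence $\|\hat\delta\|_{(0)}\lesssim\|\hat\delta\|_2$ and $\|\check\delta-\hat\delta\|_2\le\sqrt{\gamma_0}\|\hat\delta\|_1=o(\|\hat\delta\|_2)$. It follows that $\|\check\delta\|_2\gtrsim\omega\sqrt d$.

As $N^{(1)}\to\infty$ with $d$ fixed, the objective in \eqref{up3} tends to $\frac18\|b-\check\delta\|_2^2+\gamma_0^2\|b\|_1$, whose minimizer is within $4\gamma_0^{3/2}$ of $\check\delta$. For sufficiently large $N^{(1)}$, we thus have $\|\hat\beta_1-\beta\|_2\gtrsim\omega\sqrt d$, whereas $\nu+r_0^2\lesssim\omega d^{1/4}$. \qed

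\end{document}
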